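# An Elementary Proof of the Henrion–Outrata Condition for Calmness

Claude

*Autonomous unpublished manuscript*

Henrion and Outrata showed that a finite-dimensional constraint set mapping with Lipschitz data is calm if a coderivative condition holds on the boundary of the normal cone to the abstract constraint set. They assume that this set is regular and that either the set or a residual function, measured in some norm, is semismooth. We give a short proof of their theorem under exactly these assumptions. All multipliers are read off from the gradient of one explicit function at a minimizer. No variational principle and no sum, chain or marginal function rule is needed. The only theorem of nonsmooth analysis used in the proof is the mean value theorem.

*Key Words:* calmness; constraint qualification; coderivative; semismoothness; penalization.

## 1. INTRODUCTION

Two Lipschitz-type properties are commonly asked of a constraint set mapping

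$$M(y)=\{x\in\Omega \mid g(x)+y\in\Lambda\}, \tag{1}$$

where $\Omega\subseteq\mathbb R^p$ and $\Lambda\subseteq\mathbb R^m$ are closed and $g:\mathbb R^p\to\mathbb R^m$ is Lipschitz near a point $\bar x\in M(0)$. The stronger one is the Aubin property. By Mordukhovich's criterion [14], it holds at $(0,\bar x)$ if

$$D^*g(\bar x)(y)\cap\big(-N_\Omega(\bar x)\big)=\emptyset\qquad\text{for all } y\in N_\Lambda(g(\bar x))\setminus\{0\}. \tag{2}$$

The weaker one, which already yields Lagrange multipliers, is *calmness* at $(0,\bar x)$. It requires a constant $\ell$ such that

$$d_{M(0)}(x)\le \ell\,|y|\qquad\text{for all } y \text{ near } 0 \text{ and all } x\in M(y) \text{ near } \bar x .$$

Henrion and Outrata [8, Theorem 3.1] proved that (2) still gives calmness when $N_\Omega(\bar x)$ is replaced by its boundary. Their theorem assumes that $\Omega$ is regular and that either $\Omega$ or the distance of $g(\cdot)$ from $\Lambda$, in some norm, is semismooth. Their proof applies Ekeland's principle to this distance. It then recovers the multipliers through sum rules, a theorem on marginal functions, a chain rule and the subdifferential of the norm.

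Related criteria were developed in [7], and later work offers other routes to the theorem. One may start from the outer subdifferential criterion of Ioffe and Outrata [10], but the calculus for the residual then remains to be done. For semismooth $\Omega$, one may combine Gfrerer's directional criterion [5], in the form of [2, Proposition 2.2], with the description of semismooth sets in [6, Section 3]. That deduction is short because the variational argument and the calculus are contained in the criterion. Even for smooth $g$, the streamlined proof of directional criteria in [1, Section 3.1] uses Ekeland's principle, a sum rule and a chain rule.

The proof below needs none of these tools. We let three points move independently in $\Omega$, $\operatorname{Gph} g$ and $\Lambda$, and minimize a weighted Euclidean gap between them plus a quadratic term. The gap is positive at the minimizer, so the objective is differentiable there. Its three partial gradients are the three normals that occur in (2). If the residual is semismooth in an arbitrary norm, a single comparison using Pythagoras' theorem replaces the computation of its subdifferential.

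Several ingredients are borrowed. The critical direction and the final passage from orthogonality to the boundary come from [8]. Obtaining multipliers from smooth penalties goes back to McShane [11] and to Mordukhovich's metric approximations [13]. The gap is a weighted form of the coupling function of Drusvyatskiy, Ioffe and Lewis [4]. That direct minimization can replace Ekeland's principle in finite dimensions is well known [4, 9]. Our contribution is the particular function (6) and the comparison (11), which together reduce both cases of the theorem to an elementary computation.

## 2. BASIC CONCEPTS AND NOTATION

We write $|\cdot|$ for the Euclidean norm and $d_A$ for the Euclidean distance to a set $A$. For closed $A$ and $a\in A$, the cone of Fréchet normals (the polar of the contingent cone) is

$$\hat N_A(a)=\{v \mid \langle v,a'-a\rangle\le o(|a'-a|)\ \text{ for } a'\in A\}.$$

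The Mordukhovich normal cone $N_A(a)$ consists of all limits of vectors $v_n\in\hat N_A(a_n)$ with $a_n\in A$ and $a_n\to a$. It is a closed cone. The set $A$ is *regular* at $a$ if $N_A(a)=\hat N_A(a)$. The coderivative is defined by

$$u\in D^*g(\bar x)(y)\iff (u,-y)\in N_{\operatorname{Gph} g}(\bar x,g(\bar x)).$$

For $\psi$ Lipschitz near $a$, Clarke's subdifferential $\partial^c\psi(a)$ is the set of all $\xi$ such that, for every $e$,

$$\langle\xi,e\rangle\le\limsup_{a'\to a,\ t\downarrow0}\frac{\psi(a'+te)-\psi(a')}{t}.$$

Its elements are bounded in norm by the Lipschitz constant.

Three facts follow directly from these definitions.

**(F1)** *If $a$ is a local minimizer of $F$ on $A$ and $F$ is differentiable at $a$, then $-\nabla F(a)\in\hat N_A(a)$.*

**(F2)** *If $g$ is $L$-Lipschitz near $\bar x$ and $u\in D^*g(\bar x)(y)$, then $|u|\le L|y|$.* Indeed, test a Fréchet normal $(u,-y)$ at a nearby point $(w,g(w))$ with the points $(w+tu,g(w+tu))$. This gives $t|u|^2\le tL|y||u|+o(t)$, and the resulting bound passes to limits.

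**(F3)** *If $v\in\hat N_A(a)$ and $|v|\le1$, then $v\in\partial^c d_A(a)$.* Indeed, a point $q_t\in A$ nearest to $a+te$ satisfies $|q_t-a|\le2t|e|$. Hence $t\langle v,e\rangle=\langle v,a+te-q_t\rangle+\langle v,q_t-a\rangle\le d_A(a+te)+o(t)$.

We also use Lebourg's **mean value theorem** [3, Theorem 2.3.7]: *if $\psi$ is Lipschitz on an open set containing the segment $[a,b]$, then $\psi(b)-\psi(a)=\langle\xi,b-a\rangle$ for some $\xi\in\partial^c\psi(a+\theta(b-a))$ with $0<\theta<1$.*

For a unit vector $h$, the notation $a_n\to_h\bar x$ means that $a_n\to\bar x$, $a_n\ne\bar x$ and $(a_n-\bar x)/|a_n-\bar x|\to h$. This property is preserved if $a_n$ is changed by $o(|a_n-\bar x|)$.

**DEFINITION 2.1** ([12], [8]). A function $\psi$ is *semismooth* at $\bar x$ if it is Lipschitz near $\bar x$ and $\langle\xi_n,h\rangle$ converges whenever $a_n\to_h\bar x$ and $\xi_n\in\partial^c\psi(a_n)$. A closed set $A$ is *semismooth* at $\bar x\in A$ if $\langle\xi_n,h\rangle\to0$ whenever $a_n\in A$, $a_n\to_h\bar x$ and $\xi_n\in\partial^c d_A(a_n)$.

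The following is a variant of [12, Lemma 2].

**LEMMA 2.2.** *Let $\psi$ be semismooth at $0$, let $w_n\to_h0$, and suppose that $\psi(w_n)-\psi(0)=o(|w_n|)$. Then, for any real numbers $s_n=o(|w_n|)$,*

$$\psi(w_n+s_nh)-\psi(w_n)=o(|s_n|).$$

*Proof.* Interlacing two sequences shows that the limit of $\langle\xi_n,h\rangle$ in Definition 2.1 depends only on $h$. By the mean value theorem on $[0,w_n]$, this limit equals $\lim(\psi(w_n)-\psi(0))/|w_n|=0$. By the same theorem on $[w_n,w_n+s_nh]$, the difference in question is $s_n\langle\xi_n,h\rangle$, where $\xi_n\in\partial^c\psi(c_n)$ and $c_n\to_h0$. It is therefore $o(|s_n|)$. ∎

## 3. CHARACTERIZATION OF CALMNESS

**THEOREM 3.1** (Henrion and Outrata [8]). *Let $M$ be given by (1), with $\Omega$ and $\Lambda$ closed and $g$ Lipschitz near $\bar x\in M(0)$. Suppose that:*

1. *$\Omega$ is regular at $\bar x$.*
2. *Either*
   - (a) *for some norm $\|\cdot\|_+$ on $\mathbb R^m$, the function $\pi(x)=\min_{z\in\Lambda}\|z-g(x)\|_+$ is semismooth at $\bar x$, or*
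   - (b) *$\Omega$ is semismooth at $\bar x$.*
3. *For every $y\in N_\Lambda(g(\bar x))\setminus\{0\}$,*

$$D^*g(\bar x)(y)\cap\big(-\operatorname{bd}N_\Omega(\bar x)\big)=\emptyset. \tag{3}$$

*Then $M$ is calm at $(0,\bar x)$.*

*Proof.* Let $\bar x=0$, put $\rho(x)=d_\Lambda(g(x))$, and let $U$ be a closed ball about $0$ on which $g$ is Lipschitz. Consider the closed cone

$$\Gamma=\{(u,y)\mid -u\in N_\Omega(0),\ \ u\in D^*g(0)(y),\ \ y\in N_\Lambda(g(0))\}. \tag{4}$$

Suppose that $M$ is not calm. Then there are $b_n\to0$ and $a_n\in M(b_n)$ with $a_n\to0$ and $r_n:=d_{M(0)}(a_n)>n|b_n|$. We have $\rho(a_n)\le|b_n|$ and $0\in M(0)$. After passing to a subsequence, there is therefore a unit vector $h$ with

$$a_n\in\Omega,\qquad a_n\to_h0,\qquad 0<r_n\le|a_n|,\qquad \rho(a_n)=o(r_n). \tag{5}$$

We shall find a nonzero $(u,y)\in\Gamma$ with $\langle u,h\rangle=0$.

*Step 1: a nonzero element of $\Gamma$.* Fix $\kappa\ge1$ and minimize

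$$F_n(x,w,v,z)=\sqrt{|x-w|^2+\kappa^2|v-z|^2}+\frac{|x-a_n|^2}{r_n} \tag{6}$$

over $x\in\Omega$, $(w,v)\in\operatorname{Gph}(g|_U)$ and $z\in\Lambda$. The feasible level sets are compact, so there is a minimizer $(x_n,w_n,g(w_n),z_n)$. Let $\Delta_n$ be the value of the square root at this point. For large $n$ we may compare with $x=w=a_n$ and a point $z\in\Lambda$ nearest to $g(a_n)$. This gives

$$\Delta_n+|x_n-a_n|^2/r_n\le\kappa\rho(a_n)=o(r_n).$$

Consequently,

$$|x_n-a_n|,\quad|x_n-w_n|,\quad|g(w_n)-z_n|\quad\text{are all } o(r_n). \tag{7}$$

In particular, $x_n\to_h0$, $w_n\to_h0$ and $z_n\to g(0)$. For large $n$ we have $w_n\in\operatorname{int}U$. We also have $\Delta_n>0$, since otherwise $x_n$ would be a point of $M(0)$ at distance less than $r_n$ from $a_n$.

Thus $F_n$ is differentiable at the minimizer. Put

$$u_n=\frac{x_n-w_n}{\Delta_n},\qquad y_n=\frac{\kappa^2\,(g(w_n)-z_n)}{\Delta_n},\qquad e_n=\frac{2(x_n-a_n)}{r_n}.$$

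Applying (F1) to $x$, to $(w,v)$ and to $z$ separately, we obtain

$$-u_n-e_n\in\hat N_\Omega(x_n),\qquad (u_n,-y_n)\in\hat N_{\operatorname{Gph} g}(w_n,g(w_n)),\qquad y_n\in\hat N_\Lambda(z_n). \tag{8}$$

Here $e_n\to0$ by (7), and $|u_n|^2+|y_n|^2/\kappa^2=1$. Along a subsequence, $(u_n,y_n)$ therefore converges to some $(u,y)\in\Gamma\setminus\{0\}$.

*Step 2: near orthogonality.* We claim that, for a constant $C$ independent of $\kappa$,

$$|\langle u,h\rangle|\le C|y|/\kappa. \tag{9}$$

In case (b), (8) and (F3) give $-\tfrac12(u_n+e_n)\in\partial^cd_\Omega(x_n)$ for large $n$. Hence $\langle u,h\rangle=0$ by Definition 2.1.

In case (a), rescale $\|\cdot\|_+$ so that $\rho\le\pi\le C\rho$ for some $C$. We slide $w_n$ along $h$ towards $x_n$, setting

$$s_n=\langle x_n-w_n,h\rangle=\Delta_n\langle u_n,h\rangle,\qquad w_n'=w_n+s_nh .$$

By (5) and (7), both $s_n$ and $\pi(w_n)\le C|g(w_n)-z_n|$ are $o(|w_n|)$. Since $\pi(0)=0$, Lemma 2.2 yields

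$$\rho(w_n')\le\pi(w_n')=\pi(w_n)+o(|s_n|)\le C|g(w_n)-z_n|+o(\Delta_n). \tag{10}$$

Now compare the minimizer with $(x_n,w_n',g(w_n'),z)$, where $z\in\Lambda$ is nearest to $g(w_n')$. This point is feasible for large $n$ and leaves the last term of (6) unchanged. By Pythagoras' theorem,

$$|x_n-w_n|^2\le\Delta_n^2\le|x_n-w_n|^2-s_n^2+\kappa^2\rho(w_n')^2. \tag{11}$$

So $|s_n|\le\kappa\rho(w_n')$. Inserting (10) and dividing by $\Delta_n$ gives $|\langle u_n,h\rangle|\le C|y_n|/\kappa+o(1)$, which proves (9).

*Step 3: the boundary.* Scale the pair obtained for each $\kappa$ to unit length; this preserves (9). The vector $h$ does not depend on $\kappa$. A cluster point as $\kappa\to\infty$ is therefore a unit vector $(u,y)\in\Gamma$ with $\langle u,h\rangle=0$. By (F2), $y\ne0$.

Since $a_n\in\Omega$ and $a_n\to_h0$, every $v\in\hat N_\Omega(0)=N_\Omega(0)$ satisfies $\langle v,h\rangle\le0$. Thus $-u\in N_\Omega(0)$, whereas $-u+\varepsilon h\notin N_\Omega(0)$ for every $\varepsilon>0$. Hence $-u\in\operatorname{bd}N_\Omega(0)$, contrary to (3). ∎

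**REMARK 3.2.** The weight $\kappa$ serves only to absorb the constant $C$ that compares the two norms. In case (b) one can take $\kappa=1$ and omit the limit $\kappa\to\infty$.

**REMARK 3.3.** Regularity enters only in the last paragraph of the proof. Without it, that paragraph still shows $-u\notin\operatorname{int}\hat N_\Omega(\bar x)$. Assumption 1 can therefore be omitted if assumption 2 is kept and $\operatorname{bd}N_\Omega(\bar x)$ in (3) is replaced by $N_\Omega(\bar x)\setminus\operatorname{int}\hat N_\Omega(\bar x)$. For regular $\Omega$ these two sets coincide.

Assumption 2, on the other hand, cannot be dropped, even for linear $g$. The staircase below is adapted from [8, Example 3.5].

**EXAMPLE 3.4.** Let $\bar x=0\in\mathbb R^2$, $g(s,t)=s$, and

$$\Omega=\{0\}\cup\bigcup_{n\ge1}[2^{-n},\infty)\times[0,4^{-n}],\qquad \Lambda=\{0\}\cup\{2^{-n}-8^{-n}\mid n\ge1\}.$$

The set $\Omega$ is stable under translation to the right, so $N_\Omega(0)\subseteq\mathbb R_-\times\mathbb R$. Its points satisfy $s\ge0$ and $0\le t\le s^2$, so $\mathbb R_-\times\mathbb R\subseteq\hat N_\Omega(0)$. Hence $\Omega$ is regular at $0$, and (3) holds because $D^*g(0)(y)=\{(y,0)\}$.

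The corner $a_n=(2^{-n},4^{-n})$ belongs to $M(-8^{-n})$. Every $(s,t)\in M(0)$ satisfies either $t\le4^{-n-1}$ or $s\ge\frac32\,2^{-n}$. Therefore $d_{M(0)}(a_n)\ge\frac34\,4^{-n}$, and $M$ is not calm at $(0,0)$.

## 4. APPLICATION TO INEQUALITY CONSTRAINTS

Step 1 uses none of assumptions 1–3. It also yields the second criterion of Henrion and Outrata, in which semismoothness is replaced by Clarke regularity of the components of $g$. Regularity of $g_i$ at $\bar x$ means that $g_i'(\bar x;e)$ exists and equals $\max\{\langle\xi,e\rangle\mid\xi\in\partial^cg_i(\bar x)\}$ for all $e$.

In this section we use one further standard fact: for Lipschitz $g$,

$$D^*g(\bar x)(y)\subseteq\sum_i y_i\,\partial^cg_i(\bar x). \tag{12}$$

It follows from the scalarization formula [15, Proposition 9.24] and Clarke's sum rule [3, Section 2.3].

**THEOREM 4.1** ([8, Theorem 4.2]). *Let $M$ be given by (1) with $\Lambda=\mathbb R^m_-$, with $\Omega$ closed and $g$ Lipschitz near $\bar x\in M(0)$. Let $\Omega$ and all $g_i$ be regular at $\bar x$. Put $I=\{i\mid g_i(\bar x)=0\}$ and $P=\operatorname{conv}\bigcup_{i\in I}\partial^cg_i(\bar x)$. If*

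$$\operatorname{bd}P\cap\big(-\operatorname{bd}N_\Omega(\bar x)\big)=\emptyset,$$

*then $M$ is calm at $(0,\bar x)$.*

*Proof.* Let $\bar x=0$ and suppose that $M$ is not calm. Take $a_n$ and $h$ from (5), and take $(u,y)\in\Gamma\setminus\{0\}$ from Step 1 with $\kappa=1$. The vector $y$ is nonnegative, supported in $I$, and nonzero by (F2). Scale the pair so that $\sum_i y_i=1$. Then (12) gives $u\in P\cap(-N_\Omega(0))$.

For $i\in I$ we have $g_i(a_n)\le\rho(a_n)=o(|a_n|)$, so $g_i'(0;h)\le0$. By regularity, $\langle\cdot,h\rangle$ is nonpositive on $P$ and nonnegative on $-N_\Omega(0)$. The common point $u$ thus lies on the boundary of both sets, a contradiction. ∎

## 5. CONCLUSION

Whenever the mapping (1) fails to be calm, minimizing (6) produces a nonzero multiplier pair by ordinary differentiation. Either semismoothness assumption then yields a pair whose first component is orthogonal to a nonzero tangent direction of $\Omega$. For regular $\Omega$, this places the corresponding normal on the boundary of the normal cone, which is exactly what condition (3) excludes.
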